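# TWO BASES GAUSSIANIZE ROUNDING NOISE: AN UNCERTAINTY PRINCIPLE FOR BERNOULLI WIDTHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the rounding signs of a key–value cache over $d$ channels reproduces the Gaussian width of every query family on $n$ tokens only when $d\gtrsim\log n$. We show that this logarithm arises because all channels are rounded in the same basis, and that two fixed bases suffice. For every normalized Hadamard matrix $H$ and every set $T$, the Gaussian width of $T$ equals, up to absolute constants, the sum of the Bernoulli widths of $T$ and $HT$. Thus a Gaussian average in any normed space is equivalent to two explicit Rademacher averages, with no cotype assumption.

For an arbitrary pair of orthonormal bases, and for tight frames, we find the sharp dependence on coherence. The proof reduces Gaussianization to counting sparse vectors, and then counts them. Up to a fixed accuracy, only $e^{O(s)}$ unit vectors are $s$-sparse in both the standard and the Hadamard basis. For a cache, one fixed channel rotation suffices for every seminorm of the error: once $d\gtrsim\log n$, native and rotated rounding cannot both beat the Gaussian model by more than a constant factor. For the Walsh–Hadamard rotation the threshold is $d\asymp\log^2n$.

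## 1 Introduction

Rounding errors are bounded, and a Gaussian noise model ignores this. For a bounded nonempty set $T\subset\mathbb R^N$ of linear readouts, the two models predict the errors

$$b(T)=\mathbb E\sup_{t\in T}\langle\varepsilon,t\rangle,\qquad g(T)=\mathbb E\sup_{t\in T}\langle\gamma,t\rangle,$$

where $\varepsilon$ has independent signs and $\gamma\sim N(0,I_N)$. Always $b\le\sqrt{\pi/2}\,g$, but $g$ can exceed $b$ by a factor of order $\sqrt{\log N}$.

Anonymous (2026) identifies the worst-query error of a quantized attention cache with a Bernoulli width, and shows that the value channels close this gap. If $\xi=d^{-1/2}(\varepsilon^1+\dots+\varepsilon^d)\in\mathbb R^n$ averages $d$ independent sign vectors, then for every bounded $S\subset\mathbb R^n$,

$$g(S)\le C\max\Big\{1,\sqrt{\log(2n)/d}\Big\}\ \mathbb E\sup_{s\in S}\langle\xi,s\rangle. \tag{1}$$

The factor is sharp, because the coordinates of $\xi$ never exceed $\sqrt d$.

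Does Eq. (1) need $\log n$ channels because Gaussian behavior takes that many signs, or only because the signs all lie along the same axes? More generally, which linear images of a sign vector behave like a Gaussian vector for every family of readouts? We find that alignment is the obstruction. If $H$ is any Hadamard matrix, normalized to be orthogonal, then

$$g(T)\asymp b(T)+b(HT)\qquad\text{for every }T. \tag{2}$$

Two channels, rounded in two unbiased token bases, therefore do the work of $\log n$ aligned ones.

For a single $T$ and a fresh random rotation, Eq. (2) is immediate in expectation. Here the matrix is deterministic and $T$ may depend on it. Moreover, the Walsh–Hadamard matrix has vectors that are sparse in both bases, and signs saturate on these vectors in both. Our proof shows that there are too few such vectors to carry a Gaussian supremum.

**Contributions.** (i) A criterion, necessary and sufficient, for Gaussianization on a subspace (Theorem 2 and Corollary 3). (ii) An entropy bound for vectors sparse in two bases, valid at every sparsity (Theorem 6). (iii) Eq. (2) with its sharp dependence on coherence, and an extension of Eq. (1) to tight frames with redundancy arbitrarily close to one (Theorems 7 and 8). (iv) The exact Gaussianization thresholds of rotated caches under arbitrary seminorms (Theorem 11).

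**Related work.** Gaussian and Rademacher averages in a Banach space are equivalent exactly when it has finite cotype (Maurey & Pisier, 1976). Without such a hypothesis, the closest result we know is Eq. (1). Its proof projects the decomposition of Bednorz & Latała (2014) onto the channel-constant arrays, and this removes the logarithm only at logarithmic redundancy. We also use that decomposition, which has recent new proofs by Liu & Zadik (2026) and Bednorz et al. (2026).

Eq. (2) resembles Kashin's theorem that $\|x\|_1+\|Ux\|_1\asymp\sqrt N\|x\|_2$ for a random rotation $U$ (Kashin, 1977). Lyubarskii & Vershynin (2010) derive such results from a uniform uncertainty principle. The Walsh–Hadamard matrix does not have Kashin's property (see Schechtman, 2004).

Deterministic uncertainty principles for unbiased bases exclude doubly sparse vectors only up to sparsity of order $\sqrt N$ (Donoho & Stark, 1989; Elad & Bruckstein, 2002). Beyond that scale, Candès & Romberg (2006) and Tropp (2008) exclude them for most supports. Their exceptional sets are too large for our purpose, since $T$ may consist entirely of exceptions.

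Our sampling step uses Maurey's empirical method (Carl, 1985; Rudelson & Vershynin, 2008). Its iteration follows the idea of containers (Kleitman & Winston, 1982; Balogh et al., 2015; Saxton & Thomason, 2015). Absorbing a small multiple of a chaining functional is the device behind van Handel's (2018) contraction principle. We know of no earlier form of Eq. (2) or Theorem 6.

## 2 First reduction: families become sparse vectors

**Setup.** Constants $c,C>0$, and those implied by $\asymp$, are absolute. Index sets are bounded and nonempty. We write $B_p$ for the unit ball of $\ell_p^N$, $\|L\|$ for the Euclidean operator norm, and $x1_A$ for the restriction of $x$ to the coordinates in $A$. The least number of closed Euclidean balls of radius $\theta$ covering $K$ is $\mathcal N(K,\theta)$. For real $s>0$, put

$$\sigma_s(x)=\min_{|A|\le s}\|x1_{A^c}\|_2 .$$

The orthogonal Walsh–Hadamard matrix of order $d=2^m$ is $H_d$.

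**Definition 1 (Doubly sparse vectors).** For $L\in\mathbb R^{N\times N}$, let
$$\Sigma_L(s,s';\eta)=\{w\in B_2:\ \sigma_s(w)\le\eta,\ \ \sigma_{s'}(Lw)\le\eta\}.$$

Signs can fall short of Gaussians on a family of $s$-sparse unit vectors when the family has many more than $e^s$ separated members. The first reduction shows that it suffices to rule out this one obstruction, even for sets with many scales.

**Theorem 2 (First reduction: one-scale criterion).** Let $E\subset\mathbb R^N$ be a subspace, $U$ an orthogonal matrix, $\lambda,\lambda'\ge1$ and $0<\eta\le1$. Suppose that
$$\log\mathcal N\Big(E\cap\Sigma_U\big(k/\lambda^2,\,k/\lambda'^2;\,\eta\big),\ \tfrac1{64}\Big)\le k\qquad\text{for all }k\ge1. \tag{3}$$
Then every $T\subset E$ satisfies $g(T)\le C\eta^{-1}\,[\lambda\, b(T)+\lambda'\,b(UT)]$.

*Proof idea.* Take Bernoulli decompositions of $T$ and $UT$. Among points whose Gaussian parts are close, differences are nearly sparse in both bases. Eq. (3) then refines any chain for $T$ to one of half the cost, plus Bernoulli terms (Appendix B). □

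For a nonzero subspace $E$, let $\kappa(E)$ be the least constant such that $g(T)\le\kappa(E)\,b(T)$ for all $T\subset E$. Let $\kappa_*(E)$ be the infimum of those $\lambda\ge1$ for which Eq. (3) holds with $U=I$, $\lambda'=\lambda$ and $\eta=1/\lambda$.

**Corollary 3 (The criterion is necessary).** $c\,\kappa_*(E)\le\kappa(E)\le C\,\kappa_*(E)^2$.

Hence a sequence of subspaces has bounded $\kappa$ if and only if it has bounded $\kappa_*$.

## 3 Second reduction: sparse vectors become containers

Throughout this section $\|L\|\le1$, $\max_{ij}|L_{ij}|\le\mu$, and
$$K=s+s'+\mu\sqrt{ss'}\,\log(2N).$$
Call $(u,v)$ an *admissible pair* if $u,v\in B_2$, $\|u\|_1\le\sqrt s$ and $\|v\|_1\le\sqrt{s'}$. A *sample from* $I\subset[N]$ is a multiset of elements of $\{0\}\cup\{\pm e_i:i\in I\}$.

Naming a support of size $s$ costs about $s\log(N/s)$ bits. We instead name a small sample of $u$, and use it to locate the part of $v$ that interacts with $u$.

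**Lemma 4 (A sample locates the other side).** Let $0<\alpha\le1$, and let $r\ge4\mu\sqrt{ss'}/\alpha^2$ be a positive integer. There is a map $\omega\mapsto J(\omega)\subset[N]$ on samples of size $r$, depending only on $L,s,s',\alpha,r$, with the following property. For every admissible pair, some sample $\omega$ from $\operatorname{supp}u$ satisfies
$$|J(\omega)|\le16\alpha^{-3}s'(1+2s/r),\qquad |\langle v1_{J(\omega)^c},Lu\rangle|\le4\alpha .$$

The set $J(\omega)$ may still be large, but a sample of $v$ inside it is cheaper to name. We can therefore alternate between the two sides, doubling the sample size in each round. Only the first round costs $\log N$ per sampled point.

**Lemma 5 (Containers).** Let $s,s'\ge1$ and $0<\alpha\le1/2$. There is a family $\mathcal J$ of subsets of $[N]$, each of size at most $C\alpha^{-5}K$, with $\log|\mathcal J|\le C\alpha^{-3}K$, such that for every admissible pair some $J\in\mathcal J$ satisfies
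$$\|v1_J\|_2\ge\langle v,Lu\rangle-80\alpha .$$

**Theorem 6 (Second reduction: doubly sparse vectors are few).** For all $s,s'>0$ and $0<\eta\le1$,
$$\log\mathcal N\big(L\,\Sigma_L(s,s';\eta),\ 6\eta\big)\le C\eta^{-8}\Big[s+s'+\mu\sqrt{ss'}\,\log(2N)\Big]. \tag{4}$$

*Proof idea.* A union of at most $\eta^{-2}$ containers holds almost all of $Lw$. A volume bound inside that union finishes the count (Appendix C). □

For a Hadamard matrix the bracket is $O(s+s')$ at every sparsity.

## 4 The structure theorem

**Theorem 7 (Uncertainty principle for Bernoulli widths).** Let $U\in\mathbb R^{N\times N}$ be orthogonal, with $\max_{ij}|U_{ij}|\le\mu$. For every $T\subset\mathbb R^N$,
$$\frac{b(T)+b(UT)}{\sqrt{2\pi}}\le g(T)\le C\Big[b(T)+b(UT)+\sqrt{\mu\log(2N)\;b(T)\,b(UT)}\Big]. \tag{5}$$

*Proof idea.* Eq. (4) gives Eq. (3) when $\lambda$ and $\lambda'$ exceed a constant and $\lambda\lambda'\ge C\mu\log(2N)$. Optimize over $\lambda,\lambda'$ (Appendix D). □

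The next theorem treats general tight frames.

**Theorem 8 (Gaussianization by incoherence).** Let $A\in\mathbb R^{n\times N}$ have orthonormal rows. Suppose that $P=A^\top A$ satisfies $P_{ii}\le1-\delta$ for all $i$, with $\delta>0$, and $|P_{ij}|\le\mu$ for $i\ne j$. Then for every $S\subset\mathbb R^n$,
$$g(S)\le C\delta^{-5}\max\Big\{1,\sqrt{\mu\log(2N)}\Big\}\ \mathbb E\sup_{s\in S}\langle A\varepsilon,s\rangle . \tag{6}$$

The average of $d\ge2$ channels has $N=nd$, $\mu=1/d$ and $\delta=1/2$, so Eq. (6) contains Eq. (1). In that example both the diagonal and the off-diagonal entries of $P$ shrink as $d$ grows. Only the off-diagonal entries need to shrink.

**Corollary 9 (Norms and representations).** In (a)–(c), let $U$ be as in Theorem 7 with $\mu\log(2N)\le2$. This includes every Hadamard matrix and the real Fourier (Hartley) matrix of every order.

(a) For vectors $x_1,\dots,x_N$ in any normed space, and $\hat x_i=\sum_jU_{ij}x_j$,
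$$\mathbb E\Big\|\sum_i\gamma_ix_i\Big\|\asymp\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|+\mathbb E\Big\|\sum_i\varepsilon_i\hat x_i\Big\|.$$

(b) $\mathbb E\|U\varepsilon\|\asymp\mathbb E\|\gamma\|$ for every norm on $\mathbb R^N$ that is invariant under coordinate sign changes.

(c) With probability at least $1-e^{-1/(2\mu)}$, one can write $\gamma=y+U^\top z$ with $\|y\|_\infty+\|z\|_\infty\le C$.

(d) The single operator $U=\bigoplus_{j\ge0}H_{2^j}$ satisfies $g(T)\asymp b(T)+b(UT)$ for all $T\subset\ell_2$. Here widths of infinite sets are suprema over finite subsets.

By (c), the explicit frame $[I,H^\top]$ gives Kashin representations of constant level outside a set of Gaussian measure $e^{-\sqrt N/2}$. By (d), two fixed Bernoulli processes decide whether a Gaussian process is bounded.

**Sharpness.** Neither the coherence term nor the redundancy can be removed.

**Proposition 10 (Coherence and redundancy).**

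(a) Let $d=2^m\le n$, let $a$ divide $d$, and take $U=I_n\otimes H_d$, so that $\mu=d^{-1/2}$ and $N=nd$. Some $T$ has
$$b(T)\le\sqrt a,\qquad b(UT)\le\sqrt{d/a},\qquad g(T)\ge c\sqrt{\log(2N)}.$$

(b) For every integer $m\ge2$ there are explicit subspaces $E\subset\mathbb R^N$, with $N$ arbitrarily large, of codimension $N/m$ and with $\kappa(E)\le Cm^5$.

(c) If $N\ge4$ and $E$ has codimension at most $\delta N$, where $0<\delta\le1/64$, then $\kappa(E)\ge c\min\{\delta^{-1/2},\sqrt{\log N}\}$.

In (a), the last term of Eq. (5) dominates when $\log n\gg d$, and the upper bound is attained up to a constant. Taking $a=\sqrt d$ shows that $\mu\lesssim1/\log N$ is the weakest coherence condition that implies Eq. (2). By (b) and (c), $1+\delta$ signs per dimension suffice for any fixed $\delta>0$, while $1+o(1)$ signs do not.

## 5 Third reduction: every loss is tested by two encoders

Practical quantizers often rotate the channels before rounding (Ashkboos et al., 2024). Let $F$ be any seminorm on error arrays in $\mathbb R^{n\times d}$. It may incorporate an attention family, token spacings, an output projection and any output norm. For a sign matrix $\varepsilon$, a standard Gaussian matrix $G$ and $W\in O(d)$, put
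$$\mathcal B(F)=\mathbb EF(\varepsilon),\qquad\mathcal B^W(F)=\mathbb EF(\varepsilon W),\qquad\mathcal G(F)=\mathbb EF(G).$$
Within a factor of two, $\mathcal B$ and $\mathcal B^W$ are the worst-input errors of stochastic rounding in the native and rotated bases. This is Theorem 2 of Anonymous (2026), whose proof applies to any seminorm. Define
$$\rho_n(W)=\sup_{F\ne0}\ \frac{\mathcal G(F)}{\max\{\mathcal B(F),\mathcal B^W(F)\}}.$$

**Theorem 11 (Third reduction: rotation thresholds).**

(a) Every $W\in O(d)$ has $\rho_n(W)\ge c\max\{1,\sqrt{\log(2n)/d}\}$. With probability at least $1-e^{-d/64}$, a Haar-distributed $W$ satisfies the reverse inequality, with another constant, for all $n$ simultaneously.

(b) Every normalized Hadamard matrix has $\rho_n(W)\le C\max\{1,(\log(2n)/\sqrt d)^{1/2}\}$. For $W=H_d$ the reverse inequality holds with another constant.

Anonymous (2026) obtains the factor in (a) for the Euclidean output norm, and notes that per-channel guarantees escape it. With a second basis, the same factor holds for every seminorm. Above the threshold, a loss on which native rounding is much better than the Gaussian model must have Gaussian-size error under rotated rounding.

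## 6 Discussion

The dependence on coherence in Eqs. (5) and (6), and both thresholds in Theorem 11, are sharp. We do not claim sharpness for the square in Corollary 3, the power of $\eta$ in Eq. (4), or the power of $\delta$ in Eq. (6). The absolute constants are large, so the results describe scaling and give no numerical prediction at current head dimensions. Section 5 compares encoders at equal spacings, and does not account for the smaller ranges that a rotation may allow.

**Takeaway**

- **Two bases suffice.** One Hadamard matrix gives $g(T)\asymp b(T)+b(HT)$ for all sets.
- **Gaussianization is a counting property.** It holds on a subspace exactly when the subspace has few nearly sparse vectors.
- **Coherence replaces the channel count.** The ratio $\log n/d$ is a special case of $\mu\log N$.

## A External results used in the proofs

A *chain* is a sequence of nonempty sets $T_j\subset\mathbb R^N$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. Its *cost* on $T$ is $\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)$. Let $\gamma_2(T)$ be the infimum of the costs. This agrees with the definition by partitions up to absolute constants.

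**(E1) Majorizing measures** (Talagrand, 2021, Theorem 2.10.1). $g(T)\asymp\gamma_2(T)$.

**(E2) Bernoulli decomposition** (Bednorz & Latała, 2014, Theorem 1.1). There are sets $X,Y$ with $T\subset X+Y$ and $\sup_{x\in X}\|x\|_1+\gamma_2(Y)\le Cb(T)$.

**(E3) Sudakov minoration** (Talagrand, 2021, Lemma 2.10.2). If $T$ contains $m$ points at mutual distance at least $a$, then $g(T)\ge ca\sqrt{\log m}$.

We also use Gaussian concentration for Lipschitz functions and the following standard bounds:

- $b(T)\le\sqrt{\pi/2}\,g(T)$, and $b(T)\le\sqrt{2\log|T|}\,\max_{t\in T}\|t\|_2$ for finite $T$.
- Khintchine's inequality $\mathbb E|\langle\varepsilon,t\rangle|\ge\|t\|_2/\sqrt2$, which gives $\operatorname{diam}T\le3b(T)$.
- The unit ball of $\mathbb R^m$ is covered by $(3/\eta)^m$ balls of radius $\eta\le1$.
- For $\theta$ uniform on $S^{d-1}$ and $u\ge0$, $\Pr\{\theta_1>u\}\le e^{-du^2/2}$.

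## B Proofs for the first reduction

We begin with a classical inequality of Stechkin type.

**Lemma 12.** For $\lambda\ge1$, $\ \sum_{j\ge0}2^{j/2}\sigma_{2^j/\lambda^2}(x)\le10\lambda\|x\|_1$.

*Proof.* Let $x^*$ be the nonincreasing rearrangement of $|x|$, padded with zeros. The ranks in $[2^l,2^{l+1})$ carry Euclidean norm at most $2^{l/2}x^*_{2^l}$. They contribute to $\sigma_s(x)$ only if $s<2^{l+1}$. The sum is therefore at most
$$\sum_{l\ge0}2^{l/2}x^*_{2^l}\sum_{j:\,2^j<\lambda^22^{l+1}}2^{j/2}\le5\lambda\sum_{l\ge0}2^lx^*_{2^l}\le10\lambda\|x\|_1.\qquad□$$

**Proof of Theorem 2.** Put $M=\lambda b(T)+\lambda'b(UT)$ and $D=\operatorname{diam}T\le3M$. We may assume $D>0$.

*Error terms.* Apply (E2) to $T$ and to $UT$, and write
$$t=x(t)+y(t),\qquad Ut=x'(t)+y'(t),$$
where $x,x'$ are the $\ell_1$ parts. Choose chains $(Y_j)$ and $(Y_j')$ for the two Gaussian parts, of costs at most $Cb(T)$ and $Cb(UT)$. Choose a chain $(T_j)$ for $T$ of cost at most $2\gamma_2(T)$. With $s_j=2^j/\lambda^2$ and $s_j'=2^j/\lambda'^2$, set
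$$e_j(t)=\sigma_{s_j}(x(t))+\operatorname{dist}(y(t),Y_j)+\sigma_{s_j'}(x'(t))+\operatorname{dist}(y'(t),Y_j'),$$
$$a_j(t)=\operatorname{dist}(t,T_j)+e_j(t)/\eta .$$
By Lemma 12,
$$\sup_{t\in T}\sum_{j\ge0}2^{j/2}a_j(t)\le2\gamma_2(T)+CM/\eta. \tag{7}$$

*Classes.* Fix $j\ge0$ and $t_0\in T$. If $a_j(t)>64D$, then $\|t-t_0\|_2\le a_j(t)/64$. For every other $t$, let $\rho(t)$ be the smallest of the numbers $2^{l-j}D$, $0\le l\le j+6$, that is at least $a_j(t)$. Then $\rho(t)\le2a_j(t)+2^{-j}D$.

Classify these points by $\rho(t)$ and by chosen nearest points to $t$, $y(t)$, $y'(t)$ in $T_j$, $Y_j$, $Y_j'$. There are at most $(j+7)2^{3\cdot2^j}$ classes.

Let $t,\tilde t$ lie in one class, with radius $\rho$. Then $\|t-\tilde t\|_2\le2\rho$, and
$$\sigma_{2s_j}(t-\tilde t)\le\sigma_{s_j}(x(t))+\sigma_{s_j}(x(\tilde t))+\|y(t)-y(\tilde t)\|_2\le e_j(t)+e_j(\tilde t)\le2\eta\rho .$$
In the same way $\sigma_{2s_j'}(U(t-\tilde t))\le2\eta\rho$. The class therefore lies in a translate of $2\rho\,[E\cap\Sigma_U(2s_j,2s_j';\eta)]$. By Eq. (3) with $k=2^{j+1}$, it is covered by at most $e^{2^{j+1}}$ balls of radius $\rho/32$.

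*Absorption.* Let $\tilde T_{j+4}$ consist of $t_0$ and all these centers. Its size is at most $1+(j+7)2^{6\cdot2^j}\le2^{2^{j+4}}$, and every $t\in T$ satisfies
$$\operatorname{dist}(t,\tilde T_{j+4})\le a_j(t)/16+2^{-j}D .$$
Complete the chain with $\tilde T_0=\dots=\tilde T_3=\{t_0\}$. The shift by four levels multiplies the weights by $4$, so Eq. (7) gives
$$\gamma_2(T)\le CD+\tfrac14\big[2\gamma_2(T)+CM/\eta\big].$$
Since $\gamma_2(T)$ is finite, $\gamma_2(T)\le CM/\eta$. Apply (E1). □

**Proof of Corollary 3.** The upper bound follows from Theorem 2. For the lower bound, write $\kappa=\kappa(E)\ge\sqrt{2/\pi}$. Let $T$ be a maximal $\frac1{64}$-separated subset of $E\cap\Sigma_I(k/\lambda^2,k/\lambda^2;1/\lambda)$. Its size $m$ bounds the covering number in Eq. (3).

Each point of $T$ is the sum of a vector of $\ell_1$ norm at most $\sqrt k/\lambda$ and a vector of Euclidean norm at most $1/\lambda$. By (E3), for an absolute constant $c_1\in(0,1]$,
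$$c_1\sqrt{\log m}\le g(T)\le\kappa\, b(T)\le\frac\kappa\lambda\big(\sqrt k+\sqrt{2\log m}\big).$$
For $\lambda=3\kappa/c_1\ge1$ this gives $\log m\le k$. □

## C Proofs for the second reduction

**Proof of Lemma 4.** For $\omega=\{z_1,\dots,z_r\}$, put $m=\alpha/\sqrt{s'}$ and
$$X_{lj}=\frac{\sqrt s}{r}(Lz_l)_j,\qquad Q_j=\Big(\sum_lX_{lj}\Big)^2+\sum_lX_{lj}^2,\qquad J(\omega)=\{j:\ Q_j\ge\alpha m^2/8\}.$$
Draw the $z_l$ independently, equal to $\operatorname{sign}(u_i)e_i$ with probability $|u_i|/\sqrt s$, and to $0$ with the remaining probability.

*Size.* The vector $\hat u=(\sqrt s/r)\sum_lz_l$ has mean $u$ and $\mathbb E\|\hat u\|_2^2\le1+s/r$. Since $\|L\|\le1$, we have $\sum_jQ_j\le\|\hat u\|_2^2+s/r$. Hence
$$\mathbb E|J(\omega)|\le8\alpha^{-3}s'(1+2s/r). \tag{8}$$

*Large coordinates are retained.* Fix $j$ with $|(Lu)_j|\ge m$. We claim that $\Pr\{j\notin J(\omega)\}\le\alpha$. Put $V=\sum_l\mathbb EX_{lj}^2$, and note that $|X_{lj}|\le\mu\sqrt s/r\le\alpha m/4$.

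Suppose first that $V\le\alpha m^2/4$. If $j\notin J(\omega)$, then $|\sum_lX_{lj}|<m/2$. This sum has mean $(Lu)_j$ and variance at most $V$. By Chebyshev's inequality the probability is at most $4V/m^2\le\alpha$.

Suppose instead that $V>\alpha m^2/4$. If $j\notin J(\omega)$, then $\sum_lX_{lj}^2<V/2$. This sum has mean $V$ and variance at most $(\alpha m/4)^2V$. The probability is at most $\alpha^2m^2/(4V)\le\alpha$. This proves the claim.

*Choice of sample.* Splitting the coordinates according to whether $|(Lu)_j|<m$ gives
$$\mathbb E\sum_{j\notin J(\omega)}|v_j|\,|(Lu)_j|\le m\|v\|_1+\alpha\|v\|_2\|Lu\|_2\le2\alpha. \tag{9}$$
Divide the nonnegative random variables in Eqs. (8) and (9) by their respective bounds, and add them. The sum has mean at most $2$, so for some $\omega$ both quotients are at most $2$. □

**Proof of Lemma 5.** If $\mu\sqrt{ss'}\le\alpha$, then $\langle v,Lu\rangle\le\alpha$ for every admissible pair, and $\mathcal J=\{\emptyset\}$ works. Otherwise put
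$$r_0=\lceil4\mu\sqrt{ss'}/\alpha^2\rceil\le5\mu\sqrt{ss'}/\alpha^2 .$$
Let $\tau\ge0$ be the least integer with $k:=2^\tau r_0\ge s+s'$. Then $k\le\max\{r_0,2(s+s')\}\le C\alpha^{-2}K$. For $0\le t\le\tau$ set
$$r_t=2^tr_0,\qquad\alpha_t=\alpha\,2^{-\min\{t,\tau-t\}/3},\qquad M_t=48\,\alpha^{-3}4^{\tau-t}k .$$
These satisfy $r_t\ge4\mu\sqrt{ss'}/\alpha_t^2$ and $\sum_t\alpha_t\le10\alpha$.

*Rounds.* Fix an admissible pair, and start from $I_{-1}=J_{-1}=[N]$. Round $t$ applies Lemma 4 twice, with parameters $\alpha_t,r_t$.

1. Apply it to $L$ and $(u1_{I_{t-1}},v1_{J_{t-1}})$. Intersect the resulting set with $J_{t-1}$ to obtain $J_t$.
2. Apply it to $L^\top$ and $(v1_{J_t},u1_{I_{t-1}})$, with $s,s'$ exchanged. Intersect the resulting set with $I_{t-1}$ to obtain $I_t$.

Each step changes the bilinear form of the restricted vectors by at most $4\alpha_t$. Therefore
$$\langle v,Lu\rangle-80\alpha\le\langle v1_{J_\tau},L(u1_{I_\tau})\rangle\le\|v1_{J_\tau}\|_2 .$$
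Since $s,s'\le k$, $k/r_t=2^{\tau-t}$ and $\alpha_t^{-3}\le\alpha^{-3}2^{\tau-t}$, we also have $|I_t|,|J_t|\le M_t$. In particular $|J_\tau|\le48\alpha^{-3}k\le C\alpha^{-5}K$. Let $\mathcal J$ consist of all sets $J_\tau$ arising from admissible pairs.

*Counting.* All the sets are determined by the sequence of samples. Each sample in round $0$ has at most $(2N+1)^{r_0}$ possible values.

For $t\ge1$, the earlier samples determine $I_{t-1}$ and $J_{t-1}$. Each sample in round $t$ is then a multiset of size $r_t$ over a known alphabet of at most $2M_{t-1}+1$ symbols. The number of such multisets is at most
$$\Big(\frac{e(2M_{t-1}+r_t)}{r_t}\Big)^{r_t}\le\big(C\alpha^{-3}8^{\tau-t}\big)^{r_t}.$$
Writing $i=\tau-t$ and $r_t=2^{-i}k$, we obtain
$$\log|\mathcal J|\le2r_0\log(2N+1)+2k\sum_{i\ge0}2^{-i}\log\big(C\alpha^{-3}8^i\big)\le C\alpha^{-3}K.\qquad□$$

**Proof of Theorem 6.** If $s<1$ or $s'<1$, then $L\Sigma_L(s,s';\eta)\subset\eta B_2$, and one ball suffices. Otherwise take $\mathcal J$ from Lemma 5 with $\alpha=\eta/80$.

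Given $w\in\Sigma_L(s,s';\eta)$, let $u$ keep the $\lfloor s\rfloor$ coordinates of $w$ that are largest in absolute value. Let $v$ keep the $\lfloor s'\rfloor$ largest coordinates of $Lw$. Then $\|v-Lw\|_2\le\eta$ and $\|v-Lu\|_2\le2\eta$.

Start with $A=\emptyset$, and repeat the following step while $v'=v1_{A^c}$ has norm greater than $4\eta$. The pair $(u,v'/\|v'\|_2)$ is admissible, and
$$\langle v'/\|v'\|_2,Lu\rangle\ge\|v'\|_2-2\eta .$$
Lemma 5 supplies $J\in\mathcal J$ with
$$\|v'1_J\|_2\ge\|v'\|_2\big(\|v'\|_2-3\eta\big)\ge\|v'\|_2^2/4 .$$
Add $J$ to $A$.

In each step $q=\|v'\|_2^2$ falls by at least $q^2/16$, so $1/q$ rises by at least $1/16$. Initially $1/q\ge1$, and a step is taken only when $1/q<1/(16\eta^2)$. The procedure therefore stops after at most $\eta^{-2}$ steps.

At that point $Lw$ is within $5\eta$ of $v1_A$, which lies in the unit ball of $\mathbb R^A$. There are at most $(|\mathcal J|+1)^{\eta^{-2}}$ possible sets $A$, each of size at most $C\eta^{-7}K$. Covering each of their unit balls by $(3/\eta)^{|A|}$ balls of radius $\eta$ proves Eq. (4). □

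## D Proof of the structure theorem

**Proof of Theorem 7.** The lower bound follows from $b\le\sqrt{\pi/2}\,g$ and $g(UT)=g(T)$. For the upper bound, assume that $T$ is not a point, so that $\beta=b(T)$ and $\beta'=b(UT)$ are positive.

Put $\Lambda=\mu\log(2N)$ and $\eta=1/384$. Since $U$ is an isometry, Theorem 6 gives an absolute constant $C_1\ge1$ with
$$\log\mathcal N\big(\Sigma_U(k/\lambda^2,k/\lambda'^2;\eta),\tfrac1{64}\big)\le C_1k\Big[\frac1{\lambda^2}+\frac1{\lambda'^2}+\frac{\Lambda}{\lambda\lambda'}\Big].$$
Choose
$$\lambda=\sqrt{3C_1}\,\big(1+\sqrt{\Lambda\beta'/\beta}\big),\qquad\lambda'=\sqrt{3C_1}\,\big(1+\sqrt{\Lambda\beta/\beta'}\big).$$
Each term in the bracket is at most $1/(3C_1)$, so Eq. (3) holds with $E=\mathbb R^N$. Theorem 2 gives Eq. (5). □

**Proof of Theorem 8.** Let $E$ be the range of the projection $P$, and let $\Delta$ be the diagonal part of $P$. Define
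$$L=\delta(I-\Delta)^{-1}(P-\Delta).$$
Since $-I\preceq P-\Delta\preceq I$ and $I-\Delta\succeq\delta I$, we have $\|L\|\le1$ and $|L_{ij}|\le\mu$. Also $Lw=\delta w$ for $w\in E$. Hence
$$E\cap\Sigma_I(s,s;\eta)\subset\delta^{-1}L\,\Sigma_L(s,s;\eta).$$
With $\eta=\delta/384$ and $\Lambda=\mu\log(2N)$, Theorem 6 gives
$$\log\mathcal N\big(E\cap\Sigma_I(s,s;\eta),\tfrac1{64}\big)\le C\delta^{-8}(1+\Lambda)s .$$
Theorem 2 applies with $U=I$ and $\lambda=\lambda'=C\delta^{-4}\sqrt{1+\Lambda}$. It yields $\kappa(E)\le C\delta^{-5}\sqrt{1+\Lambda}$.

Finally, $T=A^\top S\subset E$ has $g(T)=g(S)$ and $b(T)=\mathbb E\sup_{s\in S}\langle A\varepsilon,s\rangle$. □

The remaining proofs use the standard robust form of the uncertainty principle.

**Lemma 13.** Let $U$ be orthogonal, and suppose its submatrix with rows in $B$ and columns in $A$ has norm at most $1/2$. If $\|w1_{A^c}\|_2\le\eta$ and $\|(Uw)1_{B^c}\|_2\le\eta$, then $\|w\|_2\le4\eta$.

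*Proof.* $\|w\|_2\le\eta+\|(Uw)1_B\|_2\le2\eta+\frac12\|w\|_2$. □

**Proof of Corollary 9.** (a) Apply Theorem 7 to $T=\{(f(x_i))_i:\|f\|\le1\}$, with $f$ in the dual space.

(b) Apply (a) to $U^\top$ and the coordinate vectors. This gives $\mathbb E\|\gamma\|\asymp\mathbb E\|\varepsilon\|+\mathbb E\|U\varepsilon\|$. The norm is monotone in the absolute values of the coordinates, so Jensen's and Khintchine's inequalities give
$$\mathbb E\|U\varepsilon\|\ge\big\|(\mathbb E|(U\varepsilon)_i|)_i\big\|\ge\|(1,\dots,1)\|/\sqrt2=\mathbb E\|\varepsilon\|/\sqrt2 .$$

(c) Let $T=B_1\cap U^\top B_1$. Its support function is
$$\phi(x)=\min\{\|y\|_\infty+\|z\|_\infty:\ x=y+U^\top z\}.$$
Since $b(T),b(UT)\le1$, Theorem 7 gives $\mathbb E\phi(\gamma)\le C$. Every $t\in T$ has $\|t\|_2^2\le\|Ut\|_1\|Ut\|_\infty\le\mu$, so $\phi$ is $\sqrt\mu$-Lipschitz. Gaussian concentration gives $\Pr\{\phi(\gamma)>C+1\}\le e^{-1/(2\mu)}$.

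(d) The widths of a finite set are continuous in its points, so it suffices to obtain a uniform constant for finitely many blocks. Put $\eta=1/704$. For $s<1$, the set $\Sigma_U(s,s;\eta)$ lies in $\eta B_2$. For $s\ge1$, split $w\in\Sigma_U(s,s;\eta)$ into three parts by block size. Each part is doubly sparse with the same parameters.

- Blocks of size at most $s$ have total dimension at most $2s$. This part is covered by $e^{Cs}$ balls of radius $\eta$.
- Blocks of size in $(s,4s^2]$ have total dimension at most $8s^2$ and entries at most $s^{-1/2}$. By Theorem 6, this part is covered by $e^{Cs}$ balls of radius $6\eta$.
- Larger blocks have entries at most $1/(2s)$. Their submatrices with at most $s$ rows and columns have norm at most $1/2$, so this part has norm at most $4\eta$ by Lemma 13.

The radii add to $11\eta=1/64$. Theorem 2 therefore applies with absolute constants $\lambda=\lambda'$. □

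## E Sharpness

**Proof of Proposition 10.** (a) Identify $[d]$ with $\mathbb F_2^m$. Take a subspace $V$ with $a$ elements, and put $z=a^{-1/2}1_V$. Then $H_dz=(d/a)^{-1/2}1_{V^\perp}$, so
$$\|z\|_2=1,\qquad\|z\|_1=\sqrt a,\qquad\|H_dz\|_1=\sqrt{d/a}. \tag{10}$$
Let $T=\{\pm e_i\otimes z:i\in[n]\}$. The $\ell_1$ norms bound the two Bernoulli widths. By (E3) and $d\le n$, $g(T)\ge c\sqrt{\log(2n)}\ge c'\sqrt{\log(2N)}$.

(b) Let $h\ge2$ be a power of two. Let $U_l$ act as $H_h$ on the $l$-th factor of $(\mathbb R^h)^{\otimes m}$, and as the identity on the other factors. The matrix $R=m^{-1/2}[U_1,\dots,U_m]$ has orthonormal rows and $N=mh^m$ columns.

Take $E=\ker R$, which has codimension $N/m$. Its projection $I-R^\top R$ has diagonal $1-1/m$ and off-diagonal entries at most $\mu=1/(mh)$ in absolute value. Since $\mu\log(2N)\le1$, Theorem 8 gives $\kappa(E)\le Cm^5$.

(c) Let $P$ project onto $E$. Since $\sum_i\|e_i-Pe_i\|_2^2\le\delta N$, at least $N/2$ indices satisfy $\|e_i-Pe_i\|_2\le\sqrt{2\delta}$. The corresponding points $Pe_i$ form a $1$-separated set $T\subset E$. Then $g(T)\ge c\sqrt{\log N}$ by (E3), while $b(T)\le1+2\sqrt{\delta\log N}$. □

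## F Proofs for the third reduction

**Proof of Theorem 11.** Write $F$ as the support function of a bounded symmetric set $T\subset\mathbb R^{n\times d}$. Let $U=I_n\otimes W$ be the map $t\mapsto tW^\top$. Then $\mathcal B=b(T)$, $\mathcal B^W=b(UT)$ and $\mathcal G=g(T)$.

*(a), lower bound.* Let $F$ be the largest Euclidean norm of a row. Then $\mathcal B=\mathcal B^W=\sqrt d$, whereas $\mathcal G\ge c\max\{\sqrt d,\sqrt{\log(2n)}\}$.

*(a), upper bound.* For a small absolute constant $c_0>0$, call $W$ *good* if all its submatrices with at most $c_0d$ rows and columns have norm at most $1/2$. This is vacuous when $c_0d<1$.

Otherwise we use the usual net argument. Take $\frac14$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor c_0d\rfloor$, with at most $(9e/c_0)^{c_0d}$ points in total. If $\langle Wx,y\rangle\le1/4$ for all pairs of net points, then $W$ is good. Under Haar measure each pair fails with probability at most $e^{-d/32}$. For small $c_0$, a union bound shows that $W$ is good with probability at least $1-e^{-d/64}$.

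Fix a good $W$ and any $n$. Put $\eta=1/320$. For $w\in\Sigma_U(s,s;\eta)$, let $A,B\subset[n]\times[d]$ be supports that witness the two sparsity bounds. Call a token *heavy* if its row contains more than $c_0d$ elements of $A$ or of $B$. There are at most $p=\lfloor2s/(c_0d)\rfloor$ heavy tokens.

On the other tokens, the submatrix of $U$ indexed by $B$ and $A$ is block diagonal with norm at most $1/2$. By Lemma 13, the restriction of $w$ to these tokens has norm at most $4\eta$. Choosing the heavy tokens and covering their unit ball gives
$$\log\mathcal N\big(\Sigma_U(s,s;\eta),\tfrac1{64}\big)\le p\big[\log(2n)+d\log(3/\eta)\big]\le Cs\big[1+\log(2n)/d\big].$$
Apply Theorem 2 with $\lambda=\lambda'=C\sqrt{1+\log(2n)/d}$.

*(b).* Here $\mu\log(2nd)\le1+\log(2n)/\sqrt d$, so Theorem 7 gives the upper bound. For $W=H_d$ with $d=2^m$, take $z$ from Eq. (10) with $a=2^{\lfloor m/2\rfloor}$. Let $F(x)=\max_i|\langle x_i,z\rangle|$, where $x_i$ are the rows of $x$. Then $\mathcal B,\mathcal B^W\le2d^{1/4}$ and $\mathcal G\ge c\sqrt{\log(2n)}$. Together with the bound $\rho_n(W)\ge c$ from (a), this gives the matching lower bound. □
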